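# The Price of the Expected Test Gradient: Sharp Bounds for Generalization-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization-Aware Minimization (GAM) approximates the gradient of the expected test loss by a training gradient taken after $T$ perturbations. Its guarantee does not say how large $T$ must be. We determine the worst-case rate for noiseless Gaussian least squares, under a rotation-invariant prior with bounded covariance and a limiting spectrum. The dimension $d$ and sample size $n$ tend to infinity first, with $d/n\to q\in(0,q_0]$ and $q_0<1$. With suitable coefficients, GAM has mean squared error $O(T^{-2})$, uniformly over the population spectrum. On an explicit problem of condition number 2, every adaptive randomized algorithm with $T$ gradient queries has error $\Omega(T^{-2})$. Accuracy $\epsilon$ therefore costs $\Theta(1/\epsilon)$ queries, although $O(\log(1/\epsilon))$ queries minimize the training loss of the hard problem. The upper bound rests on a new cubic inequality for the subordination function of free convolution. This inequality also gives the sharp worst-case rate for polynomial approximation of Ledoit–Péché shrinkage and of optimal matrix denoising under Gaussian noise.

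## 1 Introduction

An optimizer can differentiate only the training loss, although it is judged by the test loss. *Generalization Aware Minimization* [GAM] connects the two for quadratic losses. Its first theorem says that the expected test Hessian is the training Hessian with transformed eigenvalues. Its second says that, for a continuous elementwise transformation $f$ with $f(0)=0$ and $f'(0)=1$, enough perturbation steps reproduce the expected test gradient to any accuracy.

The second theorem comes from Weierstrass approximation and gives no rate. Each step costs a gradient evaluation, so two questions remain. How many steps are needed when the transformation actually arises from sampling data? Could a different use of the same gradients do better?

We answer both for Gaussian least squares. The gradient results below assume noiseless labels and a rotation-invariant prior with bounded covariance and a limiting spectrum. They take $d\to\infty$, with $d/n\to q\le q_0<1$, before the number of queries grows. We prove the following.

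- **Uniform Rate:** $T$ suitably weighted perturbations give mean squared error $O(T^{-2})$. The constant depends only on $q_0$ and the bound on the covariance. No condition number or spectral regularity enters.
- **Matching Lower Bound:** Suppose four fifths of the population eigenvalues equal 1, the rest equal 2, and $q=5/32$. Then every algorithm with $K$ gradient queries has error $\Omega(K^{-2})$. In the worst case, GAM can thus be improved by at most a constant factor.
- **Cubic Inequality:** The hard example has one cusp in its sample spectrum. We show that all the singularities of an arbitrary spectrum together cost only a constant times as much as one cusp.
- **Further Rates:** We obtain the sharp exponent for uniform approximation of the eigenvalue transformation, and for polynomial matrix denoising under Gaussian noise.

## 2 Related Work

### 2.1 Perturbation Methods and Query Lower Bounds

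GAM extends Sharpness-Aware Minimization (Foret et al., 2021) from one perturbation to several. On quadratics it applies a polynomial in the Hessian, as do the average-case optimal methods of Pedregosa & Scieur (2020). Chewi et al. (2024) reduced adaptive matrix-vector algorithms to block Krylov methods. Dereziński et al. (2026) and Shamir (2026) prove related lower bounds for linear systems. Our passage from algorithms to polynomials is an asymptotic version of the reduction of Chewi et al. The new part is the sharp solution of the resulting approximation problem, whose target function and weight both depend on the prior.

### 2.2 Bayesian Shrinkage and Free Convolution

The limiting eigenvalue transformation in our model is the shrinkage function of Ledoit & Péché (2011). Lin & Pan (2024) prove convergence to it for individual eigenvectors, under regularity assumptions that exclude cusps.

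Two works are closest to ours. Semerjian (2024) identifies the best degree-$K$ matrix denoiser as an orthogonal projection of the denoiser of Bun et al. (2016), and deduces convergence as $K\to\infty$. Bodnar et al. (2026) construct data-driven polynomial covariance estimators and give conditions for their convergence to Ledoit–Péché shrinkage as the degree grows slowly. Neither convergence theorem gives a rate in the degree, and we know of no earlier matching upper and lower bounds.

Biane (1997) described free convolution with a semicircle law by a conformal map and showed that singularities of the density are no worse than cube roots. Such cusps are well known (Brézin & Hikami, 1998; Hachem et al., 2016). We need to control their combined effect, which a pointwise estimate does not do.

## 3 The Cost of Generalization Awareness

### 3.1 Problem Setup and Notation

Let $M$ be a random $d\times d$ matrix with $0\prec M\preceq\beta I$, whose law is invariant under orthogonal conjugation. Assume that its empirical spectral distribution converges weakly, in probability, to a fixed law $\nu\ne\delta_0$. Given $M$, draw independent inputs $X_1,\dots,X_n\sim\mathcal N(0,M)$, where $n\ge d$ and $d/n\to q\in(0,1)$. The labels are $X_i^\top\theta^*$, with $\theta^*$ independent of everything else. The test and training losses are

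$$L(\theta)=\tfrac12(\theta-\theta^*)^\top M(\theta-\theta^*),\qquad \tilde L(\theta)=\tfrac12(\theta-\theta^*)^\top\tilde M(\theta-\theta^*),\qquad \tilde M=\frac1n\sum_iX_iX_i^\top .$$

The expected test loss $\bar L=\mathbb E[L\mid\tilde L]$ has Hessian $\bar M=\mathbb E[M\mid\tilde M]$. We condition on $\theta^*$ and fix $\theta$ so that $b=\theta-\theta^*$ is a unit vector. The goal is to compute $\nabla\bar L(\theta)=\bar Mb$.

With $T$ perturbations, GAM makes $T+1$ gradient evaluations and returns

$$\nabla\tilde L(\hat\theta)=p(\tilde M)b,\qquad p\in\mathcal G_T=\Big\{x+\sum_{j=1}^T\gamma_jx^{j+1}:\gamma\in\mathbb R^T\Big\}$$

[GAM, Equation 33]. More generally, a *$K$-query algorithm* evaluates $\tilde L$ and $\nabla\tilde L$ at $K$ adaptively chosen points and returns a vector. It may be randomized, and it may know the prior and $\theta^*$.

For a nonzero, finite, compactly supported positive measure $\sigma$ on $\mathbb R$ and a real constant $c_0$, put

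$$H(w)=w+c_0+\int\frac{d\sigma(a)}{w-a},\qquad U_\sigma(w)=\int\frac{d\sigma(a)}{|w-a|^2}.\tag{1}$$

We use two published facts.

1. The map $H$ sends $\{w\in\mathbb C^+:U_\sigma(w)<1\}$ conformally onto $\mathbb C^+$, and its inverse $\omega$ extends continuously to $\mathbb R$ (Biane, 1997).
2. The spectral distribution of $\tilde M$ converges to a law $\mu$ on $[0,4\beta]$. With
$$d\sigma=qa^2\,d\nu(a),\qquad c_0=q\int a\,d\nu(a),\tag{2}$$
this law is determined by $1/\omega(z)=(1-q)/z+q\int(z-x)^{-1}d\mu(x)$ (Silverstein, 1995).

On $(0,\infty)$, the density of $\mu$ and the Ledoit–Péché function are

$$\frac{d\mu}{dx}=\frac{\operatorname{Im}\omega(x)}{\pi q|\omega(x)|^2},\qquad f(x)=\frac{|\omega(x)|^2}{x}.\tag{3}$$

We set $f(0)=0$. Throughout, $P_y(x)=y/(\pi(x^2+y^2))$ is the Poisson kernel, and $c,C$ are positive constants that may change between lines.

### 3.2 The Expected Test Hessian Is a Shrunken Training Hessian

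We first identify the function that must be approximated.

**Proposition 1.** *In the model of Section 3.1, $\mathbb E\|\bar Mb-f(\tilde M)b\|^2\to0$.*

This is a mean-square form of the Ledoit–Péché theorem. Appendix A gives a proof because we need the statement at cusps. It shows that the elementwise transformation assumed in [GAM] is asymptotically correct in this model.

### 3.3 All Singularities Together Cost No More Than One Cusp

At a cusp $x_0$, the derivative $|\omega'(z)|$ has order $|z-x_0|^{-2/3}$. The integral of $|\omega'|^3$ along a short segment at height $y$ then has order $1/y$. A general spectrum can have arbitrarily many edges, cusps and near-cusps at different scales. The next theorem bounds their total contribution by the same order.

**Theorem 1.** *Let $\sigma$ be any measure as in (1), and let $0\le\sigma'\le\sigma$. For all $y>0$ and $\eta\in(0,1)$,*

$$\int_{\{x:\ U_{\sigma'}(\omega(x+iy))\ge\eta\}}|\omega'(x+iy)|^3\,dx\le C_\eta\frac{\sigma'(\mathbb R)}{y},\tag{4}$$

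*where $C_\eta$ depends only on $\eta$.*

The proof is in Appendix B. Given many points where $H'$ is small, we form a rational function $R$ with poles at those points. Since $R^2R'$ is an exact derivative, its integral against $\sigma$ involves only $H'$ near the poles. This bounds $\int R^4d\sigma$ and limits how densely the points can be packed.

### 3.4 A Series of $T$ Perturbations Achieves Error $T^{-2}$

Theorem 1 supplies the smoothness needed to approximate $f$ by the polynomials that GAM implements.

**Theorem 2.** *Consider the model of Section 3.1 with $q\le q_0<1$. For every $T\ge1$ there are coefficients $\gamma_1,\dots,\gamma_T$, depending only on $\nu,q,\beta,T$, such that*

$$\lim_{d\to\infty}\mathbb E\|\nabla\tilde L(\hat\theta)-\nabla\bar L(\theta)\|^2\le\frac{C(q_0)\,\beta^2}{T^2}.$$

The proof is in Appendix C. It converts (4) into a weighted bound on a second derivative, which loses no logarithm at cusps. The constraints $p(0)=0$ and $p'(0)=1$ built into GAM affect only the constant.

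### 3.5 No Algorithm Achieves a Better Rate

We now allow arbitrary query points and arbitrary computation between queries.

**Theorem 3.** *In the model of Section 3.1, fix $K\ge1$. The outputs $\hat g$ of any sequence of $K$-query algorithms satisfy*

$$\liminf_{d\to\infty}\mathbb E\|\hat g-\nabla\bar L(\theta)\|^2\ge E_K:=\min_{\deg p\le K}\int(f-p)^2d\mu .\tag{5}$$

*For $\nu=\frac45\delta_1+\frac15\delta_2$ and $q=\frac5{32}$, there is an absolute constant $c>0$ such that $E_K\ge c/K^2$ for every $K\ge1$.*

The proof is in Appendix D. In this example two clusters of sample eigenvalues just touch at $27/16$, and $f$ has a cube-root singularity there.

If all eigenvalues of $M$ are 1 or 2, then $\tilde M$ has condition number below 11 with probability tending to one. Gradient descent therefore finds $\theta^*$ to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps. A single expected test gradient, to root mean squared accuracy $\epsilon$, takes $\Theta(1/\epsilon)$ queries.

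## 4 Further Results

The two propositions of this section are proved in Appendix E.

### 4.1 Uniform Approximation Is More Expensive

The guarantee of [GAM, Theorem 2] holds for all $\theta$ simultaneously, so it asks for uniform approximation on the spectrum. For the transformation $f$, this takes $\Theta(\epsilon^{-3})$ perturbations in the worst case.

**Proposition 2.** *If $q\le q_0<1$ and $T\ge1$, some $p\in\mathcal G_T$ satisfies $\sup_{[0,4\beta]}|f-p|\le C(q_0)\beta T^{-1/3}$. In the example of Theorem 3, every $p\in\mathcal G_T$ satisfies $\sup_{\operatorname{supp}\mu}|f-p|\ge cT^{-1/3}$.*

### 4.2 The Rate of Polynomial Matrix Denoising

Suppose a rotation-invariant matrix with compactly supported limiting spectrum $\nu$ is observed with additive Gaussian orthogonal noise of variance $t>0$. The observed spectrum $\mu_t$ is the free convolution of $\nu$ with the semicircle law of variance $t$. The denoiser of Bun et al. (2016) is

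$$f_t(x)=x-2t\ \mathrm{p.v.}\!\int\frac{d\mu_t(s)}{x-s}.$$

Semerjian (2024, Equations 8–9) identifies the limiting excess risk of the best degree-$K$ estimator over this denoiser with $E_K^+=\min_{\deg p\le K}\int(f_t-p)^2d\mu_t$.

**Proposition 3.** *There are absolute constants $c,C>0$ such that the following hold for all $K\ge1$. If $\operatorname{supp}\mu_t\subset[-\rho,\rho]$, then $E_K^+\le C\rho^2/K^2$. If $\nu=\frac12(\delta_{-1}+\delta_1)$ and $t=1$, then $E_K^+\ge c/K^2$.*

## 5 Discussion

In this model, GAM's perturbations have the optimal worst-case rate among all methods that query the full training loss. The obstruction is a singularity of the optimal eigenvalue transformation, and it occurs even in a well-conditioned problem.

The results do not say how large $d$ must be for a given $T$. Theorem 2 establishes that good coefficients exist, but we do not claim that the online rule of [GAM] finds them. The lower bound does not cover algorithms that access individual training examples. Appendix F discusses the remaining assumptions.

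## References

- [GAM] *Generalization Aware Minimization.* The source paper.
- P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- T. Bodnar, A. Derumigny, N. Parolya. Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254, 2026.
- E. Brézin, S. Hikami. Universal singularity at the closure of a gap in a random matrix theory. *Phys. Rev. E*, 1998.
- J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
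- W. Hachem, A. Hardy, J. Najim. Large complex correlated Wishart matrices: the Pearcey kernel and expansion at the hard edge. *Electron. J. Probab.*, 2016.
- S. Lalley, G. Lawler, H. Narayanan. Geometric interpretation of half-plane capacity. *Electron. Commun. Probab.*, 2009.
- O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, 2011.
- Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173, 2024.
- F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
- G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719, 2024.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- J. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

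## A Proof of Proposition 1

**Preliminaries.** Take $\sigma,c_0$ from (2) and put $g(z)=\omega(z)/z$. The equation $H(\omega)=z$ reads $1/g=1+q\int a(\omega-a)^{-1}d\nu$. By Cauchy–Schwarz, $|1/g-1|\le\sqrt{qU_\sigma(\omega)}\le\sqrt q$. Hence

$$\tfrac12\le|g|\le(1-\sqrt q)^{-1}.\tag{6}$$

In particular $f(x)=x|g(x)|^2$ is continuous on $[0,\infty)$ and grows at most linearly.

Define $d\tau=\operatorname{Im}\omega(x)\,dx/(\pi q)$. The function $\omega(z)-z$ is bounded, again by Cauchy–Schwarz. Therefore (3) and the Poisson formula give

$$d\tau=x^2|g|^2d\mu,\qquad \operatorname{Im}\omega(x+iy)-y=\pi q\,(P_y*\tau)(x).\tag{7}$$

Let $\lambda_i$ be the eigenvalues of $\tilde M$, which are almost surely distinct. Let $m_{ij}$ be the entries of $M$ in the corresponding eigenbasis. Invariance under reflections along the eigenvectors shows that $\bar M$ is diagonal in this basis, with entries $\mathbb E[m_{ii}\mid\tilde M]$. Rotation invariance and Jensen's inequality give

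$$\mathbb E\|\bar Mb-f(\tilde M)b\|^2=\frac1d\mathbb E\|\bar M-f(\tilde M)\|_F^2\le\frac1d\mathbb E\sum_i(m_{ii}-f(\lambda_i))^2.\tag{8}$$

All moments of $\|\tilde M\|$ are bounded in $d$, so $d^{-1}\mathbb E\sum_if(\lambda_i)^2\to\int f^2d\mu$. We treat the other two terms of the expanded square by the standard leave-one-out method.

**The cross term.** Fix $z=x+iy\in\mathbb C^+$. Let $G=(z-\tilde M)^{-1}$, and let $G_i$ be the same resolvent with $X_i$ removed. Then $GX_i=\alpha_iG_iX_i$, where

$$\alpha_i=(1-X_i^\top G_iX_i/n)^{-1}=1+X_i^\top GX_i/n .$$

The number $\alpha_i/z$ is the $i$th diagonal entry of the resolvent of the Gram matrix $(X_j^\top X_k/n)_{j,k}$. Thus $|\alpha_i|\le|z|/y$ and $n^{-1}\sum_i\alpha_i\to1/g$.

Concentration of Gaussian quadratic forms and the rank-one resolvent bound give

$$\tfrac1nX_i^\top G_iX_i=\tfrac1n\operatorname{tr}MG+o(1),\qquad \tfrac1nX_i^\top G_iMG_i^*X_i=\tfrac1n\operatorname{tr}MGMG^*+o(1)$$

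in $L^2$, uniformly in $i$. Averaging $\alpha_i(1-n^{-1}\operatorname{tr}MG)=1+o(1)$ shows that $n^{-1}\operatorname{tr}MG\to1-g$, and then that $\alpha_i\to1/g$.

The Cauchy transforms of $d^{-1}\mathbb E\sum_im_{ii}\delta_{\lambda_i}$ therefore converge to the bounded function $(1-g)/q$. The limiting measure has density $\operatorname{Im}\omega/(\pi qx)$, so it equals $f\,d\mu$. Hence $d^{-1}\mathbb E\sum_im_{ii}f(\lambda_i)\to\int f^2d\mu$.

**The square term.** The same estimates give

$$\frac1n\operatorname{tr}\tilde MGMG^*=\frac1{n^2}\sum_i|\alpha_i|^2X_i^\top G_iMG_i^*X_i=\frac{\operatorname{tr}MGMG^*}{n|g|^2}+o(1).$$

Since $G^*\tilde MG=-\operatorname{Im}(zG)/y$, the left side tends to $(\operatorname{Im}\omega-y)/y$. By (7),

$$\frac{y}{\pi d}\,\mathbb E\operatorname{tr}MGMG^*\to|g(x+iy)|^2(P_y*\tau)(x).$$

For fixed $y$, the left side is at most $C_y/(1+x^2)$, so we may integrate over $x$. Moreover,

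$$\frac y\pi\int\operatorname{tr}MGMG^*\,dx=\sum_{i,j}\frac{4y^2m_{ij}^2}{(\lambda_i-\lambda_j)^2+4y^2}\ge\sum_im_{ii}^2 .$$

Thus $\limsup d^{-1}\mathbb E\sum_im_{ii}^2\le\int|g(x+iy)|^2(P_y*\tau)\,dx$. As $y\downarrow0$, this bound tends to $\int|g|^2d\tau=\int f^2d\mu$, because $g$ is bounded and $\tau$ has an integrable density. The right side of (8) therefore tends to zero. ∎

## B Proof of Theorem 1

Write $U=U_\sigma$.

**Lemma 1 (local estimates).** *Let $w=u+iv\in\mathbb C^+$ satisfy $U(w)\le1$ and $|H'(w)|\le\varepsilon$. Then*

$$1-U(w)+2v^2\int\frac{d\sigma(a)}{|w-a|^4}=\operatorname{Re}H'(w)\le\varepsilon.\tag{9}$$

*Moreover, $|H''(w)|\le4\varepsilon/v$, and $|H'|\le9\varepsilon$ on the closed disc of radius $v/2$ about $w$.*

*Proof.* Put $e=1/(w-a)$. Then

$$\operatorname{Re}e^2=|e|^2-2v^2|e|^4,\qquad\operatorname{Im}e^2=-2v(u-a)|e|^4.$$

Since $H'=1-\int e^2d\sigma$, these identities give (9) and $|\int(u-a)|e|^4d\sigma|\le\varepsilon/(2v)$.

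Next, $e^3=(u-a-iv)|e|^4-2iv\,e^2|e|^2$ differs from $(u-a)|e|^4$ by at most $3v|e|^4$. Hence $|H''(w)|=2|\int e^3d\sigma|\le4\varepsilon/v$.

On the disc, $|H'''|\le96\int|e|^4d\sigma\le48\varepsilon/v^2$. Taylor's formula gives $|H'|\le\varepsilon+2\varepsilon+6\varepsilon$ there. ∎

At $w=\omega(x+iy)$, taking imaginary parts in $H(w)=x+iy$ gives $1-U(w)=y/v$. Since $\omega'=1/H'$ and $\omega''=-H''/H'^3$, Lemma 1 yields

$$|\omega'|\le\frac1{1-U(\omega)}=\frac vy,\qquad|\omega''|\le\frac{4|\omega'|^2}v,\qquad v|\omega''|^2\le\frac{16|\omega'|^3}y.\tag{10}$$

**Lemma 2 (packing).** *Let $0<v\le\ell$. Let $w_j=u_j+iv_j$, for $1\le j\le N$, have $v_j\in[v,2v]$. Suppose the $u_j$ lie in an interval of length $\ell$ and are pairwise at least $v$ apart. Suppose also that*

$$U(w_j)\le1,\qquad|H'(w_j)|\le\varepsilon,\qquad\int_{|a-u_j|\le\ell}\frac{d\sigma(a)}{|w_j-a|^2}\ge\eta .$$

*Then $N\le C_\eta(\ell\sqrt\varepsilon/v)^{3/2}$.*

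*Proof.* Put $\Lambda=\log(2N)$ and $e_j(a)=1/(w_j-a)$.

*Step 1: a fourth-moment bound.* For any set $I$ of $m\ge1$ indices, define

$$R(w)=\frac12\sum_{j\in I}\Big(\frac1{w_j-w}+\frac1{\bar w_j-w}\Big).$$

By separation, $|R|\le C\Lambda/v$ on the real line and on the circles of radius $v/2$ about the $2m$ poles. Each circle encloses exactly one pole.

Let $\Phi=R^3/3$. For real $a$, the residues of $\Phi(w)/(w-a)^2$ sum to zero, as do those of $\Phi$. Hence $\Phi'(a)$ is the sum of the residues of $\Phi(w)(1-(w-a)^{-2})$ at the poles of $R$. Integrating against $\sigma$ gives

$$\int R^2R'\,d\sigma=\sum_{\text{poles of }R}\operatorname{Res}(\Phi H').$$

By Lemma 1 and conjugation symmetry, $|H'|\le9\varepsilon$ on each circle. The sum therefore has modulus at most $Cm\varepsilon\Lambda^3/v^2$.

On the real line, $R=\sum_I\operatorname{Re}e_j$ and $R'=\sum_I\operatorname{Re}e_j^2$. Thus

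$$R^2\le m\sum_I|e_j|^2=m\Big(R'+\sum_I2v_j^2|e_j|^4\Big).$$

Multiply by $R^2$ and integrate. Using (9) for the last sum, we obtain

$$\int R^4d\sigma\le Cm^2\varepsilon\Lambda^3/v^2.\tag{11}$$

*Step 2: a point with many neighbours at every scale.* Bisect the interval repeatedly, each time keeping a half that contains at least half of the remaining points. This gives nested intervals $J_k$ of length $\ell_k=2^{-k}\ell$, containing $m_k\ge\max(1,2^{-k}N)$ of the $u_j$. One of the points, $w_*=u_*+iv_*$, has $u_*\in J_k$ for all $k$.

The sets $A_k=\{a:2\ell_k<|a-u_*|\le4\ell_k\}$, for $k\ge2$, cover $0<|a-u_*|\le\ell$. Suppose $\ell_k\ge v$, and form $R$ from the points in $J_k$. For $a\in A_k$, the differences $u_j-a$ have one sign and modulus in $[\ell_k,5\ell_k]$, while $v_j\le2\ell_k$. Hence $|R(a)|\ge m_k/(29\ell_k)$. By (11),

$$\int_{A_k}\frac{d\sigma(a)}{|w_*-a|^2}\le\frac{\sigma(A_k)}{4\ell_k^2}\le\frac{C\varepsilon\Lambda^3}{v^2}\frac{\ell_k^2}{m_k^2}\le\frac{C\varepsilon\Lambda^3\ell^2}{v^2}\min(4^{-k},N^{-2}).$$

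These bounds sum to at most $C\varepsilon\Lambda^4\ell^2/(vN)^2$.

Every remaining $a$ with $|a-u_*|\le\ell$ satisfies $|a-u_*|\le4v$, and so $|w_*-a|^2\le20v^2$. By (9), these points contribute at most $10\varepsilon$. Since $N\le2\ell/v$, this is also at most $C\varepsilon\ell^2/(vN)^2$. We conclude that

$$\eta\le C\varepsilon\Lambda^4\ell^2/(vN)^2 .$$

The lemma follows from $\Lambda^4\le CN^{2/3}$. ∎

The next lemma is a form of the comparison between area and half-plane capacity (Lalley et al., 2009). We give a direct proof.

**Lemma 3 (area).** *For $\lambda>0$, the set $\{w\in\mathbb C^+:U_{\sigma'}(w)\ge\lambda\}$ has area at most $C\sigma'(\mathbb R)/\lambda$.*

*Proof.* Write $B(u,r)=[u-r,u+r]$. Splitting into annuli gives

$$U_{\sigma'}(u+iv)\le4\sum_{k\ge0}\frac{\sigma'(B(u,2^kv))}{(2^kv)^2}.$$

If the left side is at least $\lambda$, then for some $k$ the radius $r=2^kv$ satisfies $\sigma'(B(u,r))\ge2^{-k/2}\lambda r^2/16$.

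Fix $k$. The intervals with this property have bounded radii. By Vitali's lemma, there are disjoint ones $B(u_i,r_i)$ such that each interval with the property lies in some $B(u_i,5r_i)$. Disjointness gives $\sum_ir_i^2\le16\cdot2^{k/2}\sigma'(\mathbb R)/\lambda$.

The points $u+iv$ associated with this $k$ lie in the rectangles $B(u_i,5r_i)\times(0,5\cdot2^{-k}r_i]$. Their total area is at most $C2^{-k/2}\sigma'(\mathbb R)/\lambda$. Sum over $k$. ∎

*Proof of Theorem 1.* Let $x$ belong to the set in (4), and write $w=\omega(x+iy)$ and $u=\operatorname{Re}w$. Let $\ell\in2^{\mathbb Z}$ be the smallest value with $U_{\sigma'}(u+i\ell)\le\eta/4$. Since $U_{\sigma'}$ decreases to zero with height, $\ell$ exists and exceeds $\operatorname{Im}w$. Also,

$$\int_{|a-u|>\ell}\frac{d\sigma'(a)}{|w-a|^2}\le2U_{\sigma'}(u+i\ell)\le\frac\eta2 .$$

Thus $w$ satisfies the last hypothesis of Lemma 2, with $\eta/2$ in place of $\eta$.

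Assign to $x$ the dyadic interval $J$ of length $\ell$ that contains $u$. By minimality, $U_{\sigma'}(u+i\ell/2)>\eta/4$. Each $w'$ in the rectangle $J\times(\ell/2,\ell]$ satisfies $|w'-a|\le4|u+i\ell/2-a|$ for all real $a$, so $U_{\sigma'}(w')\ge\eta/64$. Distinct dyadic intervals give disjoint rectangles. Lemma 3 therefore bounds the sum over all assigned intervals:

$$\sum_J|J|^2\le C_\eta\sigma'(\mathbb R).\tag{12}$$

Now classify $x$ by $J$ and by the numbers $v,\varepsilon\in2^{\mathbb Z}$ for which

$$v\le\operatorname{Im}w<2v,\qquad\varepsilon/2<|H'(w)|\le\varepsilon .$$

Put $s=v/\sqrt\varepsilon$. In a nonempty class, choose a maximal family of points $w$ whose real parts are $v$-separated. By Lemma 2, its size satisfies $1\le N\le C_\eta(|J|/s)^{3/2}$. In particular $s\le C_\eta|J|$. By (10), we also have $v\varepsilon\ge y/2$.

The points $w$ of the class are covered by $CN$ squares of diameter at most $v/2$. On any such square that contains a point of the class, Lemma 1 gives $|H'|\le9\varepsilon$. Since $x+iy=H(w)$, the values of $x$ in the class have measure at most $CN\varepsilon v$. On them $|\omega'|\le2/\varepsilon$. The class therefore contributes at most

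$$\frac{CNv}{\varepsilon^2}=\frac{CNs^2}{v\varepsilon}\le\frac{C_\eta|J|^{3/2}s^{1/2}}{v\varepsilon}$$

to the integral in (4).

The numbers $s^2$ and $v\varepsilon$ are powers of two, and together they determine $(v,\varepsilon)$. Summing the two geometric series over $s\le C_\eta|J|$ and $v\varepsilon\ge y/2$ gives at most $C_\eta|J|^2/y$ for each $J$. Now apply (12). ∎

## C Proof of Theorem 2

We first prove a weighted Jackson inequality by the usual Littlewood–Paley decomposition.

**Lemma 4.** *Let $F$ be analytic on $\mathbb C^+$ with $|F|\le B$. Let $\tau$ be a finite absolutely continuous measure on $[-\rho,\rho]$. Suppose that*

$$\int|F''(x+iy)|^2(P_y*\tau)(x)\,dx\le A^2/y^2\quad\text{for all }y>0.$$

*For every $m\ge0$ there is a complex polynomial $r$ of degree at most $m$ with $|r|\le CB$ on $[-\rho,\rho]$ and*

$$\|F-r\|_{L^2(\tau)}\le\frac{CA\rho}{m+1}+CB2^{-m}\tau(\mathbb R)^{1/2}.$$

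*Proof.* Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define Schwartz functions $\phi,\psi$ by

$$\hat\phi=\chi,\qquad\hat\psi(\xi)=-(\chi(\xi/2)-\chi(\xi))e^{|\xi|}/\xi^2 .$$

Write $\phi_y=y^{-1}\phi(\cdot/y)$, and likewise $\psi_y$. We have $F''(\cdot+iy)=P_y''*F$, and $P_y''$ has Fourier transform $-\xi^2e^{-y|\xi|}$. Hence

$$(\phi_{y/2}-\phi_y)*F=y^2\,\psi_y*F''(\cdot+iy).$$

Since $|\psi_y|\le CP_y$, Jensen's inequality and the hypothesis bound the $L^2(\tau)$ norm of this function by $CAy$. As $y\to0$, $\phi_y*F\to F$ boundedly and almost everywhere. Summing over $y=\delta,\delta/2,\dots$ gives $\|F-\phi_\delta*F\|_{L^2(\tau)}\le CA\delta$.

The function $\phi_\delta*F$ is bounded by $CB$ on $\mathbb R$ and has exponential type at most $2/\delta$. By Bernstein's inequality, its $j$th derivative is bounded by $CB(2/\delta)^j$. Its degree-$m$ Taylor polynomial at zero therefore has error at most

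$$CB\Big(\frac{2e\rho}{\delta(m+1)}\Big)^{m+1}$$

on $[-\rho,\rho]$. Take $\delta=4e\rho/(m+1)$. ∎

*Proof of Theorem 2.* By scaling, assume $\beta=1$. Constants now depend only on $q_0$. With $g$ and $\tau$ as in Appendix A, we claim that

$$\int|g''(x+iy)|^2(P_y*\tau)(x)\,dx\le C/y^2.\tag{13}$$

Write $z=x+iy$ and

$$g''=\frac{\omega''}z-\frac{2(\omega'-g)}{z^2}.\tag{14}$$

Using $|z|^{-2}=\pi P_y(x)/y$ and $P_y*P_y=P_{2y}$, together with (6) and (7), we get

$$\int\frac{P_y*\tau}{|z|^2}\,dx=\int\frac{2\,d\tau(x)}{x^2+4y^2}\le C.$$

Thus any term bounded by $C/(y|z|)$ contributes at most $C/y^2$ to (13). The second term of (14) has this bound, because $|\omega'|\le|\omega|/y\le C|z|/y$ and $|g|\le C$.

Choose $\kappa>1$ and $\eta>0$ with $q_0(1-1/\kappa)^{-2}=1-2\eta$. Where $U(\omega)\le1-\eta$, (10) and $\operatorname{Im}\omega\ge y$ give $|\omega''|\le C/y$. There the first term of (14) is also at most $C/(y|z|)$.

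Split the remaining values of $x$ into the sets

$$S_h=\{x:U(\omega)>1-\eta,\ h/2<|\omega|\le h\},\qquad h\in2^{\mathbb Z}.$$

On $S_h$, the points $a>\kappa h$ contribute at most $q(1-1/\kappa)^{-2}\le1-2\eta$ to $U(\omega)$. Theorem 1 therefore applies with $\sigma'$ equal to the restriction of $\sigma$ to $[0,\kappa h]$. By (6), (7) and (10),

$$\int_{S_h}\frac{|\omega''|^2}{|z|^2}(P_y*\tau)\,dx\le\frac C{qyh^2}\int_{S_h}|\omega'|^3dx\le\frac{C\sigma([0,\kappa h])}{qy^2h^2}.$$

Finally,

$$\sum_h\frac{\sigma([0,\kappa h])}{h^2}=q\int_{a>0}a^2\sum_{h\ge a/\kappa}h^{-2}\,d\nu(a)\le Cq.$$

This proves (13).

Apply Lemma 4 with $F=g$, $\rho=4$ and $m=\lfloor T/2\rfloor$. We obtain $r$ with $|r|\le C$ on $[-4,4]$ and $\|g-r\|_{L^2(\tau)}\le C/T$. For real $x$, define the real polynomial

$$p(x)=x|r(x)|^2+(1-|r(0)|^2)\,x(1-x/4)^T.$$

It has degree at most $T+1$, with $p(0)=0$ and $p'(0)=1$. So $p\in\mathcal G_T$.

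The second summand is at most $C/T$ in modulus on $[0,4]$. Also $\big|f-x|r|^2\big|\le Cx|g-r|$, and $x^2d\mu\le4\,d\tau$ by (6) and (7). Hence $\|f-p\|_{L^2(\mu)}\le C/T$. By Proposition 1 and rotation invariance,

$$\mathbb E\|p(\tilde M)b-\bar Mb\|^2\to\int(f-p)^2d\mu\le C/T^2.\qquad∎$$

## D Proof of Theorem 3

### D.1 From Algorithms to Polynomials

Since the algorithm may know $\theta^*$, its $k$th query amounts to choosing a vector $h_k$ and receiving $\tilde Mh_k$. The loss value is determined by these two vectors. Write $h_{K+1}=\hat g$, and include the random seed in the history.

Set $V_{-1}=\{0\}$, $b_0=b$ and $V_0=\operatorname{span}\{b\}$. For $1\le k\le K+1$, choose a unit vector $b_k\perp V_{k-1}$ with $h_k\in V_{k-1}+\mathbb Rb_k$, as a function of the history before step $k$. For $k\le K$, put $V_k=V_{k-1}+\operatorname{span}\{b_k,\tilde Mh_k\}$. Then $\dim V_k\le2k+1$, and by induction $V_k\subset\operatorname{span}\{\tilde M^jb_i:i,j\le k\}$. Consequently,

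$$\hat g\in W:=\operatorname{span}\{\tilde M^jb_i:0\le i\le K+1,\ 0\le j\le K\}.$$

We claim that, for every continuous $\varphi$,

$$b_i^\top\varphi(\tilde M)b_k\to\delta_{ik}\int\varphi\,d\mu\quad\text{in probability}.\tag{15}$$

Given the history before step $k$, the law of $\tilde M$ is invariant under conjugation by the orthogonal maps that fix $V_{k-1}$ pointwise. This follows by induction. The next answer is equivariant under the subgroup that also fixes $b_k$, so conditioning on that answer leaves invariance under its stabilizer.

The joint law of the quantities $b_i^\top\varphi(\tilde M)b_k$, $i\le k$, is therefore unchanged if $b_k$ is replaced by a uniform unit vector of $V_{k-1}^\perp$, conditionally independent of $\tilde M$. For such a vector, given $\tilde M$ and the history, the terms with $i<k$ have second moment $O(\|\varphi(\tilde M)\|^2/d)$. The term with $i=k$ has variance of the same order and mean $d^{-1}\operatorname{tr}\varphi(\tilde M)+O(K\|\varphi(\tilde M)\|/d)$. Since $\|\tilde M\|$ is bounded in probability, (15) follows.

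By (15), the Gram matrix of the vectors spanning $W$ converges to a block diagonal matrix with blocks $(\int x^{j+j'}d\mu)_{0\le j,j'\le K}$. These blocks are invertible because $\mu$ has a nonzero absolutely continuous part. The inner product of $f(\tilde M)b$ with $\tilde M^jb_i$ converges to $\delta_{i0}\int x^jf\,d\mu$, and $\|f(\tilde M)b\|^2\to\int f^2d\mu$. Hence

$$\operatorname{dist}(f(\tilde M)b,W)^2\to E_K\quad\text{in probability}.$$

Fatou's lemma and Proposition 1 give (5).

### D.2 Polynomials Cannot Resolve a Cusp

**Lemma 5.** *Suppose a measure $\mu$ has density at least $c|x-x_0|^{1/3}$ on $I=[x_0-r,x_0+r]$. Suppose $f$ is continuous on $I$ and*

$$f(x)-f(x_0)\sim\kappa\operatorname{sgn}(x-x_0)|x-x_0|^{1/3}\quad(x\to x_0),\qquad\kappa\ne0.$$

*Then there is $c'>0$ such that, for all $K\ge1$ and all $p$ of degree at most $K$,*

$$\|f-p\|_{L^2(\mu)}\ge c'/K,\qquad\sup_I|f-p|\ge c'K^{-1/3}.$$

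*Proof.* For $s\in[-\pi,\pi]$, put

$$x(s)=x_0+r\sin s,\qquad F_K(s)=\frac{\sin^2(Ks/2)}{K\sin^2(s/2)},\qquad h(s)=\cos s\,\sin(3Ks)\,F_K(s).$$

The Fejér kernel $F_K$ has frequencies at most $K-1$ in modulus, so all frequencies of $h$ have modulus at least $2K$. Thus $h$ is orthogonal to $p(x(s))$ and to constants, and

$$D_K:=\int h(s)\,(f-p)(x(s))\,ds=\int h(s)\,\big(f(x(s))-f(x_0)\big)\,ds.$$

We have $F_K(s)\le CK/(1+K^2s^2)$ and $|f(x(s))-f(x_0)|\le C|s|^{1/3}$. Substituting $s=\xi/K$ and applying dominated convergence gives

$$K^{1/3}D_K\to2\kappa r^{1/3}\int_0^\infty\xi^{1/3}\sin(3\xi)\frac{\sin^2(\xi/2)}{(\xi/2)^2}\,d\xi=\sqrt3\,\kappa r^{1/3}\,\Gamma(\tfrac43)\int_{-1}^1\frac{1-|u|}{(3+u)^{4/3}}\,du\ne0.$$

For the equality, write $\sin(3\xi)\sin^2(\xi/2)/(\xi/2)^2=\int_{-1}^1(1-|u|)\sin((3+u)\xi)\,du$, insert $e^{-\delta\xi}$, and let $\delta\downarrow0$.

So $|D_K|\ge cK^{-1/3}$ for large $K$. Since $\int|h|\le2\pi$, the uniform bound follows. By Cauchy–Schwarz,

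$$D_K^2\le\int(f-p)^2(x(s))\,|\sin s|^{1/3}|\cos s|\,ds\cdot\int\frac{F_K(s)^2}{|\sin s|^{1/3}}\,ds\le CK^{4/3}\|f-p\|_{L^2(\mu)}^2 .$$

This gives the $L^2$ bound for large $K$. Best approximation errors are nonincreasing in $K$, so both bounds extend to all $K\ge1$. ∎

### D.3 The Example

For $\nu=\frac45\delta_1+\frac15\delta_2$ and $q=\frac5{32}$, equation (2) gives $\sigma=\frac18(\delta_1+\delta_2)$ and $c_0=\frac3{16}$. Hence

$$H(\tfrac32+\zeta)=x_0+\frac{4\zeta^3}{4\zeta^2-1},\qquad x_0=\frac{27}{16}.$$

For real $x\ne x_0$ near $x_0$, the equation $H(\frac32+\zeta)=x$ has three roots, asymptotic to the cube roots of $-(x-x_0)/4$. One is real and two are complex conjugates.

For real $\zeta$ with $0<|\zeta|<\frac12$,

$$U(\tfrac32+\zeta)=\tfrac18\big[(\tfrac12+\zeta)^{-2}+(\tfrac12-\zeta)^{-2}\big]>1.$$

Since $U(\omega(x))\le1$ and $\operatorname{Im}\omega(x)\ge0$, the relevant root is the one in $\mathbb C^+$. Therefore

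$$\omega(x)-\tfrac32\sim\frac{\operatorname{sgn}(x-x_0)+i\sqrt3}2\Big(\frac{|x-x_0|}4\Big)^{1/3}.\tag{16}$$

By (3), the density of $\mu$ has order $|x-x_0|^{1/3}$ near $x_0$, and

$$f(x)-\tfrac43\sim\tfrac89\operatorname{sgn}(x-x_0)\big(|x-x_0|/4\big)^{1/3}.$$

Lemma 5 gives $E_K\ge c/K^2$. ∎

## E Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The lower bound follows from Lemma 5 and Appendix D.3.

For the upper bound, take $\beta=1$, so that $\sigma(\mathbb R)\le1$. We first recover Biane's Hölder estimate. If $U(\omega)\ge\frac12$, then (9) and Cauchy–Schwarz give $|H'(\omega)|\ge y/v+v^2/2\ge cy^{2/3}$. Otherwise $|H'(\omega)|\ge\frac12$. Thus $|\omega'|\le C(1+y^{-2/3})$. Integrating along three sides of a square shows that $\omega$ is $\frac13$-Hölder on $[0,4]$.

For $0<x<x'$, the bound $|\omega(x)|\le Cx$ gives

$$|f(x')-f(x)|\le C|\omega(x')-\omega(x)|+C(x'-x).$$

So $f$ is also $\frac13$-Hölder. Jackson's theorem gives $p_0$ of degree at most $T$ within $CT^{-1/3}$ of $f(|x|)$ on $[-4,4]$. Bernstein's inequality gives $|p_0'(0)|\le CT$.

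Let $\mathsf T_T$ be the Chebyshev polynomial, and put $k(x)=2(1-\mathsf T_T(1-x/2))/T^2$. Then $k(0)=0$, $k'(0)=1$, and $|k|\le4/T^2$ on $[0,4]$. The polynomial $p=p_0-p_0(0)+(1-p_0'(0))k$ lies in $\mathcal G_T$ and has the required error. ∎

*Proof of Proposition 3.* Take $\sigma=t\nu$ and $c_0=0$ in (1). By Biane (1997),

$$F(z):=\omega(z)-z=-t\int\frac{d\mu_t(x)}{z-x}.$$

Thus $\mu_t$ has density $\operatorname{Im}\omega/(\pi t)$, and

$$f_t(x)=x+2\operatorname{Re}F(x),\qquad P_y*\mu_t=\frac{\operatorname{Im}\omega-y}{\pi t}.$$

Cauchy–Schwarz gives $|F|\le\sqrt t$, and $t\le\operatorname{Var}\mu_t\le\rho^2$.

Where $U(\omega)<\frac12$, (10) gives $|F''|\le16/y$. On the remaining set, (10) and Theorem 1 give

$$\int|F''|^2(P_y*\mu_t)\,dx\le\frac C{ty}\int|\omega'|^3dx\le\frac C{y^2}.$$

Lemma 4 now yields $E_K^+\le C\rho^2/K^2$.

For $\nu=\frac12(\delta_{-1}+\delta_1)$ and $t=1$, we have $H(w)=w^3/(w^2-1)$. This is the map of Appendix D.3 after affine changes of variable. By (16), $\mu_t$ and $f_t$ satisfy the hypotheses of Lemma 5 at zero. ∎

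## F Justification of the Assumptions

**The model satisfies the assumptions of [GAM, Theorem 1].** The two minimizers coincide and are independent of the Hessians. Both constant terms vanish, and $\mathbb E[\tilde M\mid M]=M$. The pair $(M,\tilde M)$ is jointly rotation invariant, which also makes $\bar M$ diagonal whenever $\tilde M$ is.

**Equal minimizers are forced by those assumptions.** Equations 21 and 22 of [GAM] state that each minimizer is the conditional expectation of the other. With finite second moments, expanding the square gives $\mathbb E\|\theta^*-\tilde\theta^*\|^2=0$. This is why we take noiseless labels.

**The ratio $d/n$ must stay away from 1.** Take $M=I$, so that $\bar M=I$. At $q=1$, the orthonormal polynomials of $\mu$ are $\mathsf U_{2j}(\sqrt x/2)$, where $\mathsf U$ denotes Chebyshev polynomials of the second kind. They equal $\pm1$ at zero. For $p\in\mathcal G_T$, the polynomial $1-p$ has degree at most $T+1$ and equals 1 at zero. Cauchy–Schwarz on its coefficients gives

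$$\int(1-p)^2d\mu\ge\frac1{T+2}.$$

For fixed $T$, the minimal error is continuous in $q$. The constant $C(q_0)$ in Theorem 2 must therefore diverge as $q_0\uparrow1$.
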